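# Auditing No-Regret Pricing Algorithms without Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

One proposal for regulating algorithmic collusion asks sellers to show, from their logs alone, that their calibrated regret is small (Hartline et al., 2024, 2025). Existing audits need a lower bound on the probabilities with which prices are posted, so a correct no-regret algorithm may have to be modified before it can pass. We remove this requirement. Building on the *data-dependent pessimistic gap estimates* and *action-dependent bonuses* of Dai, Cui and Du (2024), we give one efficient audit that is sound for all sellers and is eventually passed by every no-regret seller, unmodified.

Suppose a seller's average regret exceeds $r$ with probability at most $\delta$. For a fixed number of prices, the audit certifies average regret $O(r+\sqrt{\log(1/\alpha)/\log(1/\delta)})$ at confidence $1-\alpha$, and we prove a matching lower bound. Certifying regret $\epsilon$ can therefore take $\exp(\Theta(\epsilon^{-2}))$ rounds, even for sellers with $\tilde O(\sqrt T)$ regret. Finally, we show that every such seller can add a demand forecast to its log, without changing any price, and be certified in $\tilde O(\epsilon^{-2})$ rounds.

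## 1 Introduction

Many sellers delegate their prices to learning algorithms. Simulations show that such algorithms can settle on supra-competitive prices without communicating (Calvano et al., 2020). This is difficult for regulators, who traditionally look for evidence of an agreement.

Hartline, Long and Zhang (2024) proposed a test of conduct instead. If all sellers have vanishing *calibrated regret*, their play approaches the set of correlated equilibria (Foster and Vohra, 1997). A regulator can thus ask each seller to log its price distributions, prices and sales, and can test the log for low regret without reading any code.

The main obstacle is that regret depends on the demand at prices that were not posted. Hartline et al. (2024) estimate this demand by importance weighting. Every price then needs some minimum probability, which they obtain by adding uniform exploration to the seller's algorithm. Hartline, Wang and Zhang (2025) enlarge the class of auditable algorithms by allowing zero probabilities. Their bound still degrades with the smallest nonzero probability, and they list improving the sample complexity as an open question.

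However, a no-regret algorithm need not keep its probabilities above any useful floor. These works therefore leave a basic question unanswered: *can every no-regret algorithm be audited as it is, and how long does this take?*

In this paper, we answer both parts. We *i)* give an audit that every no-regret seller passes, *ii)* show that its accuracy is optimal up to factors depending only on the number of prices, and *iii)* show that logging a forecast lets every seller be certified at its own regret rate.

### 1.1 Key Insights and Technical Overview

Our starting point comes from Markov games. Wang et al. (2023) used uniform exploration to obtain a deterministic bound on each learner's regret. Dai et al. (2024) avoided this exploration by using an observable random variable $\mathrm{Gap}$, which bounds the regret with high probability and is typically small. They covered the large errors at rarely played actions with action-dependent bonuses.

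An auditor needs the same kind of object. But Dai et al. keep $\mathrm{Gap}$ small by feeding the bonuses to the learner, and an auditor has no control over the learner. We proceed as follows.

1. **We give the bonuses to the market.** We construct a *shadow market* whose expected demand includes the bonuses and which is hard to distinguish from the real market. A no-regret seller must also do well there, so its own guarantee bounds $\mathrm{Gap}$ (Section 3).

2. **We identify what an auditor cannot see.** A seller with a private demand forecast can protect itself with a few spot checks. To an auditor who lacks the forecast, these checks look like a few noisy samples. This gives a matching lower bound (Section 4).

3. **We let the seller log a forecast.** We design a $\mathrm{Gap}$ that is valid for arbitrary forecasts and nearly tight for correct ones. A minimax argument then shows that the seller need not know the market (Section 5).

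### 1.2 Related Work

**Auditing Learning Algorithms.** Nekipelov et al. (2015) inferred bidders' values from a no-regret assumption. Our model follows Hartline et al. (2024, 2025). The latter paper fills in the demand at a zero-probability price from the nearest lower price in the support. Our estimator is a smoothed version of that rule.

**Data-Dependent Certificates.** Dann et al. (2019), Lee et al. (2020) and Dai et al. (2024) prove data-dependent guarantees for learners that they design. One-sided confidence bounds without a probability floor are also known (Neu, 2015; Waudby-Smith et al., 2024). What we add is that suitable bounds are *small for every no-regret learner*, together with the optimal rate.

**Changes of Measure and Forecast Testing.** Changes of measure are the usual route to bandit lower bounds, including high-probability ones (Gerchinovitz and Lattimore, 2016). We also use them for upper bounds. The likelihood ratios in Section 5 adapt the reverse information projection from the theory of e-values (Grünwald et al., 2024). The minimax step there follows Sandroni (2003), who showed that an ignorant forecaster can pass any finite test that the truth passes.

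## 2 Preliminaries

**Sellers and Markets.** There are $k\ge2$ prices $0\le p_1<\dots<p_k\le1$. Demand takes values in a set $\mathcal Y$, which is either $[0,1]$ or a grid $\mathcal Y_D=\{0,1/D,\dots,1\}$. Let $\mathcal X$ be the set of non-increasing curves $x:[k]\to\mathcal Y$. We adopt the convention $x(0)=1$.

In round $t\in[T]$, the market chooses $x_t\in\mathcal X$. Simultaneously and independently, the seller draws $j_t\sim\pi_t$. It then observes only $y_t=x_t(j_t)$.

A *seller* is a map from histories $(j_\tau,y_\tau)_{\tau<t}$ to distributions $\pi_t$. A randomized algorithm is put in this form by conditioning on its history. A *market* is any randomized rule for choosing $x_t$ from the past, so it includes competitors who react to the seller. The *plain log* is $(\pi_t,j_t,y_t)_{t\le T}$. As in earlier work, it is recorded truthfully.

**Calibrated Regret.** The seller's cost $c$ lies in a known closed interval $\mathcal C\subseteq[0,p_k]$. Write
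$$w_j=p_j-c,\qquad N_a=\sum_t\pi_t(a),\qquad X_{ab}=\sum_t\pi_t(a)x_t(b).$$
The calibrated (or swap) regret is
$$\mathrm{Reg}(c)=\sum_{a\in[k]}\max_{b\in[k]}\big(w_bX_{ab}-w_aX_{aa}\big).$$
All profits $w_jx(j)$ lie in $[-c,1-c]$, so $0\le \mathrm{Reg}(c)\le T$. Since $w_k\ge0$, each maximum is attained at some $b$ with $w_b\ge0$.

A seller is **$(r,\delta)$-no-regret** at cost $c$ if $\Pr[\mathrm{Reg}(c)>rT]\le\delta$ in every market.

**Audits.** An audit reads the log and outputs *pass* or *fail*. It does not know the seller, the market or the cost. Fix an error level $\alpha\in(0,1/2)$.

- The audit is **$\epsilon$-sound** if $\Pr[\text{pass and }\min_{c\in\mathcal C}\mathrm{Reg}(c)>\epsilon T]\le\alpha$ for every seller and market.
- It is **$(r,\delta)$-complete** if every seller that is $(r,\delta)$-no-regret at some $c\in\mathcal C$ passes with probability at least $1-\alpha$ in every market.

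## 3 Improved Audit for Plain Logs

Our audit is Algorithm 1. Throughout this section and Appendix A, $\ell=\log(6k^3/\alpha)$ and $\mathcal N=\{T2^{-i}:0\le i\le\lceil\log_2k\rceil\}$.

> **Algorithm 1: Audit for Plain Logs**
>
> **Input:** the log, a target $\epsilon$, and a parameter $\beta\ge\ell$.
>
> 1. For each $a$, let $n_a$ be the smallest element of $\mathcal N$ that is at least $N_a$.
> 2. For each pair $(a,b)$ and round $t$, set $g_t=\beta\pi_t(a)/n_a$ and
> $$\Omega_t(j)=\min\Big\{1,\frac{\pi_t(j)+\dots+\pi_t(b)}{g_t}\Big\},\qquad 1\le j\le b,$$
> read as $1$ if $g_t=0$. Put $\Omega_t(0)=1$ and $\Omega_t(j)=0$ for $j>b$. Let $\omega_t(j)=\Omega_t(j)-\Omega_t(j+1)$.
> 3. For each pair $(a,b)$, compute
> $$Y_t=\frac{\pi_t(a)\,\omega_t(j_t)}{\pi_t(j_t)}(1-y_t),\qquad \hat X_{ab}=\Big(N_a-\sum_tY_t+2n_a\sqrt{\ell/\beta}\Big)_+.$$
> 4. Pass if $\min_{c\in\mathcal C}\mathrm{Gap}(c)\le\epsilon T$, where
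> $$\mathrm{Gap}(c)=\sum_a\max_b w_b\hat X_{ab}-\sum_tw_{j_t}y_t+\sqrt{T\ell/2}.$$

With prefix sums, all the $\hat X_{ab}$ take $O(k^2T)$ time. The last step minimizes a convex piecewise-linear function of one variable.

### 3.1 Action-Dependent Bonuses

Importance weighting estimates $x_t(b)$ by dividing by $\pi_t(b)$, which can be arbitrarily small. We instead use a window of probability mass $g_t$ that starts at $b$ and extends toward lower prices. Any missing mass goes to the virtual price $0$, whose demand is $1$.

The weights $\omega_t$ form a distribution on $\{0,\dots,b\}$. By monotonicity, the window average satisfies
$$\bar x_t=\sum_{j=0}^b\omega_t(j)x_t(j)\ \ge\ x_t(b).$$
The excess $\bar x_t-x_t(b)$ is our action-dependent bonus. It vanishes when $\pi_t(b)\ge g_t$, and it can be of constant size at a neglected price. In return, $Y_t\le n_a/\beta$ however small the logged probabilities are.

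### 3.2 Shadow Markets

The bonuses can sum to $\Omega(T)$ even for a good seller, so we do not bound them separately. We bound regret and bonuses together.

Imagine a market that draws $J\sim\omega_t$ and raises the demand at prices $J+1,\dots,b$ to $x_t(J)$. The curve stays monotone, and the expected demand at $b$ becomes $\bar x_t$. The altered prices have total probability at most $g_t$, and $\sum_tg_t\le\beta$. Thus a typical real log also arises in this shadow market, with a likelihood ratio of at least $e^{-O(\beta)}$. A guarantee that fails with much smaller probability than this must therefore cover the real log.

### 3.3 Main Guarantee of Algorithm 1

**Theorem 3.1 (Every No-Regret Seller Passes).** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,1]$ and $T\ge Ck\ell/\epsilon^3$. Algorithm 1 with $\beta=48^2\ell/\epsilon^2$ is $\epsilon$-sound. It is $(r,\delta)$-complete whenever some $q\in[k]$ satisfies*
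$$\lceil k/q\rceil\,r\le\epsilon/2\qquad\text{and}\qquad\log(1/\delta)\ge Cq\ell/\epsilon^2.$$

The proof is in Appendix A. The audit does not need to know $r$, $\delta$ or $q$.

In particular, consider any algorithm whose worst-case expected regret is $o(T)$. By Markov's inequality, it is $(\epsilon/2,o(1))$-no-regret. Taking $q=k$, it passes the audit for every fixed $\epsilon$ once $T$ is large enough.

## 4 A Matching Lower Bound for Plain Logs

Theorem 3.1 asks for a very small failure probability $\delta$. This is necessary, even with three prices and a known cost.

**Theorem 4.1 (Limit of Plain Logs).** *Let the prices be $(1/2,3/4,1)$ and let $\mathcal C=\{0\}$. Suppose $0<\delta\le\alpha\le1/16$, and write $L=\log(1/\delta)$. Suppose $40\sqrt{L/T}\le r\le1$. Let $\mathcal Y$ be $[0,1]$, or $\mathcal Y_D$ with $D\ge2^{11}\sqrt L$. Then every $\epsilon$-sound and $(r,\delta)$-complete audit of plain logs has*
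$$\epsilon\ \ge\ \max\Big\{\frac r8,\ 2^{-15}\sqrt{\frac{\log(1/\alpha)}{\log(1/\delta)}}\Big\}.$$

The condition on $r$ is the range in which standard algorithms provide an $(r,\delta)$ guarantee (Lemma D.1).

*Proof Sketch.* The honest seller holds a private forecast and mostly posts the lowest price. It checks the middle price often, which caps the demand at the top price. An unnoticed error at the top price then costs only $O(\eta)$ per round, for a small parameter $\eta$. After an initial phase, $O(L)$ checks of the top price suffice. To the auditor, these are $O(L)$ noisy samples, which cannot reveal a shift of size $\eta\approx\sqrt{\log(1/\alpha)/L}$. Appendix B gives the full proof. ∎

**Corollary 4.2 (Optimal Accuracy).** *In the setting of Theorem 4.1, the best achievable $\epsilon$ is*
$$\Theta\Big(r+\sqrt{\log(1/\alpha)/\log(1/\delta)}\Big).$$
*The upper bound holds for every price grid and cost interval, with a constant depending only on $k$.*

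*Proof.* Take $\epsilon$ to be a large multiple of this expression. If $\epsilon\ge1$, always pass. Otherwise apply Theorem 3.1 with $q=k$. Its condition on $T$ follows from its condition on $\delta$, because $T\ge L/r^2\ge L/\epsilon^2$. The lower bound is Theorem 4.1. ∎

For example, fix $\alpha$ and take the usual guarantee $\delta=T^{-\Theta(1)}$ with $r=40\sqrt{L/T}$. The best accuracy is $\Theta(1/\sqrt{\log T})$. Certifying regret $\epsilon$ for all such sellers takes $\exp(\Theta(\epsilon^{-2}))$ rounds.

## 5 Improved Audit for Logs with Forecasts

The lower bound relies on a forecast that the auditor never sees. We now let the seller record a forecast $\nu_t\in\triangle(\mathcal X)$ before drawing $j_t$. A *forecaster* is a randomized rule that produces $\nu_t$ from the history. It does not affect prices, and its output is not shown to the market. In this section $\mathcal Y=\mathcal Y_D$, and no bound depends on $D$.

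For $\mu\in\triangle(\mathcal X)$, write $\mu[j,y]=\mu\{x:x(j)=y\}$. For a map $\sigma:[k]\to[k]$, define
$$\Delta_t^\sigma(x)=\sum_a\pi_t(a)\big(w_{\sigma(a)}x(\sigma(a))-w_ax(a)\big)\in[-1,1],$$
and let $\Delta_t^\sigma(\mu)$ be its mean under $\mu$.

Split $[k]$ into $\lceil k/q\rceil$ groups of size at most $q$. For a group $G$, let $\Sigma_G$ be the set of maps that fix every index outside $G$. Let $\Gamma=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$.

> **Algorithm 2: Gap from a Log with Forecasts**
>
> **Input:** the log, a cost $c$, and a group size $q$. Set $\kappa=\log(8k^{q+1}|\Gamma|^2/\alpha)$.
>
> 1. For each $\sigma\in\bigcup_G\Sigma_G$, $\lambda\in\Gamma$ and round $t$, compute
> $$\mu_t^{\sigma,\lambda}\in\arg\max_{\mu\in\triangle(\mathcal X)}\Big\{\lambda\Delta_t^\sigma(\mu)+\sum_{j,y}\pi_t(j)\nu_t[j,y]\log\mu[j,y]\Big\}.$$
> Omit terms with coefficient zero, and break ties by a fixed measurable rule.
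> 2. Reading a ratio with numerator zero as zero, set
> $$R^\sigma_\lambda=\sum_t\Delta_t^\sigma(\mu_t^{\sigma,\lambda}),\qquad Z^\sigma_\lambda=\sum_t\log\frac{\nu_t[j_t,y_t]}{\mu_t^{\sigma,\lambda}[j_t,y_t]}.$$
> 3. Return $\mathrm{Gap}^{\mathrm F}(c)=\sum_G\max_{\sigma\in\Sigma_G}\mathrm{Gap}^\sigma$, where
> $$\mathrm{Gap}^\sigma=\min_{\lambda\in\Gamma}\Big\{R_\lambda^\sigma+\frac{\kappa-Z_\lambda^\sigma}{\lambda}\Big\}.$$

The algorithm uses only the $k$ marginals of each forecast, so only these need to be logged.

**Theorem 5.1 (Certification at the Seller's Own Rate).** *There is an absolute constant $C$ such that the following holds. Let $q\in[k]$ and $\iota=q\log k+\log(T/\alpha)$, and suppose $\log(1/\delta)\ge C\iota$. Set*
$$\epsilon=\lceil k/q\rceil\big(r+C\sqrt{\iota/T}\big).$$
*There is an audit that is $\epsilon$-sound whatever forecasts are logged. Every seller that is $(r,\delta)$-no-regret at some $c\in\mathcal C$ has a forecaster with which it passes, with probability at least $1-\alpha$, in every market.*

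*Proof Sketch.* First-order optimality in Step 1 gives a supermartingale, and hence soundness. When the forecasts are correct, $Z_\lambda^\sigma$ is the log-likelihood ratio between the real market and a shadow market. By mixing two neighboring values of $\lambda$, we find a shadow market that has a small ratio and whose regret nearly dominates $\mathrm{Gap}^\sigma$. The seller's guarantee in that market bounds $\mathrm{Gap}^\sigma$. The minimax theorem then removes the need for correct forecasts. Appendix C gives the full proof. ∎

For fixed $k$ and $\alpha$, consider sellers with $\tilde O(\sqrt T)$ regret and a sufficiently small inverse-polynomial $\delta$. They are now certified in $\tilde O(\epsilon^{-2})$ rounds. The term $r$ cannot be removed, because the proof of $\epsilon\ge r/8$ in Theorem 4.1 applies to any log format.

## 6 Conclusion

We showed that a regret audit does not need forced exploration. A data-dependent pessimistic gap, analyzed through shadow markets, certifies every seller that has no regret against adaptive markets. With plain logs, the optimal accuracy is governed by the seller's failure probability. With logged forecasts, it matches the seller's own regret rate.

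Two questions remain. We have not determined the optimal dependence on $k$. Also, the forecaster in Theorem 5.1 comes from an existence proof, and we do not know when it can be computed efficiently.

## References

- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- E. Calvano, G. Calzolari, V. Denicolò and S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 2020.
- Y. Dai, Q. Cui and S. S. Du. Refined sample complexity for Markov games with independent linear function approximation. *COLT*, 2024.
- C. Dann, L. Li, W. Wei and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.
- D. P. Foster and R. V. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 1997.
- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
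- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- P. Grünwald, R. de Heide and W. Koolen. Safe testing. *JRSS B*, 2024.
- J. D. Hartline, S. Long and C. Zhang. Regulation of algorithmic collusion. arXiv:2401.15794, 2024.
- J. D. Hartline, C. Wang and C. Zhang. Regulation of algorithmic collusion, refined: Testing pessimistic calibrated regret. arXiv:2501.09740, 2025.
- C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
- D. Nekipelov, V. Syrgkanis and É. Tardos. Econometrics for learning agents. *EC*, 2015.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- A. Sandroni. The reproducible properties of correct forecasts. *International Journal of Game Theory*, 2003.
- G. Stoltz and G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 2007.
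- Y. Wang, Q. Liu, Y. Bai and C. Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. *COLT*, 2023.
- I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS Journal of Data Science*, 2024.

---

# Supplementary Materials

We write $\mathbb E_t$ for expectation conditioned on everything determined before $j_t$ is drawn, including $x_t$.

## A Analysis of the Audit for Plain Logs

For $a,b\in[k]$ and a fixed $n\in\mathcal N$, define $g_t,\Omega_t,\omega_t,Y_t$ and $\bar x_t$ as in Section 3, with $n$ in place of $n_a$. Put $\bar X_{ab}^n=\sum_t\pi_t(a)\bar x_t$, so that $\bar X_{ab}^n\ge X_{ab}$.

Call $a$ *active* in round $t$ if $\sum_{\tau\le t}\pi_\tau(a)\le n$. This is known before $j_t$ is drawn. The sum of $g_t$ over active rounds is at most $\beta$. If $N_a\le n$, then $a$ is active in every round.

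We will also use $|\mathcal N|\le k$. Moreover, $n_a\le2N_a+T/k$, so $\sum_an_a\le3T$.

**Theorem A.1 (Gap Is Pessimistic and Small).** *For every seller and market, with probability at least $1-\alpha/2$, we have $\mathrm{Reg}(c)\le\mathrm{Gap}(c)$ for all $c\in\mathcal C$.*

*If the seller is $(r,\delta)$-no-regret at cost $c$ and $\log(1/\delta)\ge5q\beta$ for some $q\in[k]$, then with probability at least $1-\alpha$,*
$$\mathrm{Gap}(c)\le\lceil k/q\rceil rT+12T\sqrt{\ell/\beta}+20k\beta+\sqrt{kT}+\sqrt{2T\ell}.$$

*Proof.* Work on the event of Lemma A.2. The maxima in both $\mathrm{Reg}$ and $\mathrm{Gap}$ can be restricted to $b$ with $w_b\ge0$. Therefore
$$\mathrm{Reg}(c)\le\mathrm{Gap}(c)\le\sum_a\max_{b:\,w_b\ge0}\big(w_b\bar X^{n_a}_{ab}-w_aX_{aa}\big)+12T\sqrt{\ell/\beta}+\sqrt{2T\ell}.\tag{A.1}$$
This proves the first claim.

For the second, split $[k]$ into $\lceil k/q\rceil$ groups of size at most $q$. Apply Lemma A.3 to every group and every choice of targets and scales. There are at most $k\cdot k^{2q}$ choices, so the total failure probability is at most $3(k^3e^{-\beta})^q\le\alpha/2$.

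Outside this failure event, the lemma's bound holds for the realized scales $n_a$ and the maximizing targets. The sum over $a$ in (A.1) is then at most
$$\sum_G\big(rT+10q\beta+\sqrt{N_G}\big)\le\lceil k/q\rceil rT+20k\beta+\sqrt{kT},$$
where $N_G=\sum_{a\in G}N_a$. ∎

*Proof of Theorem 3.1.* Soundness follows from the first claim of Theorem A.1. In the second claim, the first term is at most $\epsilon T/2$ and the second equals $\epsilon T/4$. The remaining terms total at most $\epsilon T/4$ when $T\ge Ck\ell/\epsilon^3$ and $C$ is large. ∎

### A.1 Controlling the Estimation Error via Freedman's Inequality

**Lemma A.2.** *With probability at least $1-\alpha/2$, for all $a,b\in[k]$ and $c\in\mathcal C$,*
$$X_{ab}\le\hat X_{ab}\le\bar X_{ab}^{n_a}+4n_a\sqrt{\ell/\beta},\qquad\Big|\sum_tw_{j_t}y_t-\sum_aw_aX_{aa}\Big|\le\sqrt{T\ell/2}.$$

*Proof.* Fix $(a,b,n)$. If $g_t>0$, then $\omega_t(j)\le\pi_t(j)/g_t$ for all $j\ge1$. If $g_t=0$, then $\pi_t(a)=0$ and $Y_t=0$. In both cases, using $x_t(0)=1$,
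$$0\le Y_t\le n/\beta,\qquad\mathbb E_tY_t=\pi_t(a)(1-\bar x_t).$$
The conditional variances over active rounds thus sum to at most $n^2/\beta$. By Freedman's inequality and $\beta\ge\ell$,
$$\Big|\sum_{t\text{ active}}(Y_t-\mathbb E_tY_t)\Big|\le2n\sqrt{\ell/\beta}$$
except with probability $2e^{-\ell}$. Take a union bound over the at most $k^3$ triples.

For $n=n_a$, every round is active. Hence $N_a-\sum_tY_t$ is within $2n_a\sqrt{\ell/\beta}$ of $\bar X_{ab}^{n_a}$, which gives the first assertion.

The profit error is affine in $c$, so it suffices to bound it at the two endpoints of $\mathcal C$. At each endpoint, the Hoeffding–Azuma inequality gives failure probability at most $2e^{-\ell}$. The total failure probability is at most $(2k^3+4)e^{-\ell}\le\alpha/2$. ∎

### A.2 Controlling Regret and Bonuses via a Shadow Market

**Lemma A.3.** *Let the seller be $(r,\delta)$-no-regret at cost $c$, with $\delta\le e^{-5q\beta}$. Fix $G\subseteq[k]$ with $|G|\le q$. For each $a\in G$, fix a target $b_a$ with $w_{b_a}\ge0$ and a scale $n(a)\in\mathcal N$. Put*
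$$\bar V=\sum_{a\in G}\big(w_{b_a}\bar X_{ab_a}^{n(a)}-w_aX_{aa}\big).$$
*Then, in every market,*
$$\Pr\Big[N_a\le n(a)\text{ for all }a\in G,\ \text{ and }\ \bar V>rT+10q\beta+\sqrt{N_G}\Big]\le3e^{-q\beta}.$$

*Proof.* A subscript $a$ marks quantities for the triple $(a,b_a,n(a))$. Sums, maxima and minima over active $a$ range over $G$.

*Step 1: the shadow market.* Let $U_1,\dots,U_T$ be independent and uniform on $(0,1]$. Define
$$J_{t,a}=\max\{j\ge0:\Omega_{t,a}(j)\ge U_t\},$$
which has law $\omega_{t,a}$. Replace the real curve $x_t$ by
$$x'_t(j)=\max\Big(\{x_t(j)\}\cup\{x_t(J_{t,a}):a\text{ active},\ j\le b_a\}\Big).$$
This curve is non-increasing and takes values in $\mathcal Y$. The shadow market simulates the real market on the past prices and applies this replacement. It is a legal market, since $\pi_t$ is a function of the past.

Define
$$s_t(j)=\min\Big(\{1\}\cup\{\Omega_{t,a}(j):a\text{ active},\ j\le b_a\}\Big).$$
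If $U_t\le s_t(j)$, then $J_{t,a}\ge j$ for every $a$ appearing in $x'_t(j)$. By monotonicity,
$$U_t\le s_t(j)\quad\Longrightarrow\quad x'_t(j)=x_t(j).\tag{A.2}$$

*Step 2: the changes are hard to notice.* In this step, sums over $j$ include only prices with $\pi_t(j)>0$.

For $g>0$, the function $h(v)=\min\{1,v/g\}^{-1/2}-1$ is nonnegative and non-increasing, with $\int_0^\infty h=g$. Let $S_j=\pi_t(j)+\dots+\pi_t(b)$. Then $S_j$ is the right endpoint of an interval of length $\pi_t(j)$, and these intervals are disjoint. Thus $\sum_{j\le b}\pi_t(j)h(S_j)\le g$. Bounding a maximum over $a$ by a sum gives
$$\sum_j\pi_t(j)\big(s_t(j)^{-1/2}-1\big)\le\sum_{a\text{ active}}g_{t,a}.\tag{A.3}$$
The right side, summed over $t$, is always at most $q\beta$.

Let $\Lambda=-\sum_t\log s_t(j_t)$, computed along the real run. By (A.3) and $1+z\le e^z$, the process
$$\prod_{\tau\le t}s_\tau(j_\tau)^{-1/2}\exp\Big(-\sum_{a\text{ active}}g_{\tau,a}\Big)$$
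is a supermartingale. Hence $\mathbb Ee^{\Lambda/2}\le e^{q\beta}$, and
$$\Pr[\Lambda>4q\beta]\le e^{-q\beta}.\tag{A.4}$$
Since $1-s\le2(s^{-1/2}-1)$ on $(0,1]$, (A.3) also gives
$$\sum_t\sum_j\pi_t(j)(1-s_t(j))\le2q\beta.\tag{A.5}$$

*Step 3: coupling.* Run the seller in the real and shadow markets with the same market randomness and the same randomness for drawing prices. The $U_t$ are independent of the real run.

Compute $x'_t$ along the real run. Let $A$ be the event that $U_t\le s_t(j_t)$ for all $t$, and set
$$V=\sum_tV_t,\qquad V_t=\sum_{a\in G}\pi_t(a)\big(w_{b_a}x'_t(b_a)-w_ax'_t(a)\big).$$
By (A.2) and induction on $t$, the two runs have the same log on $A$. On this event, $V$ is the shadow-run gain from replacing each $a\in G$ by $b_a$. It is therefore at most the regret of the shadow run. The seller's guarantee gives
$$\Pr[A\cap\{V>rT\}]\le\delta.\tag{A.6}$$

*Step 4: conditioning on the real run.* Let $E$ be the event in the lemma intersected with $\{\Lambda\le4q\beta\}$. Fix a real run in $E$, so that only the $U_t$ remain random. Then $\Pr[A]=e^{-\Lambda}\ge e^{-4q\beta}$.

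Every $a\in G$ is always active, so $\mathbb E\,x'_t(b_a)\ge\mathbb E\,x_t(J_{t,a})=\bar x_{t,a}$. By (A.2), $\mathbb E[w_ax'_t(a)]\le w_ax_t(a)+1-s_t(a)$. With (A.5), this yields
$$\mathbb EV\ge\bar V-2q\beta.$$

Given $A$, the $U_t$ are still independent, and $U_t$ is uniform on $(0,s_t(j_t)]$. Its law has moved by $1-s_t(j_t)$ in total variation. Since $|V_t|\le\pi_t(G)\le1$,
$$\mathbb E[V\mid A]\ge\mathbb EV-2\sum_t(1-s_t(j_t))\ge\mathbb EV-2\Lambda\ge\bar V-10q\beta>rT+\sqrt{N_G}.$$
Also, $\mathrm{Var}[V\mid A]\le\sum_t\pi_t(G)^2\le N_G$. Cantelli's inequality gives $\Pr[V>rT\mid A]\ge1/2$.

Averaging over real runs and using (A.6), we obtain $\frac12e^{-4q\beta}\Pr[E]\le\delta$. Thus $\Pr[E]\le2e^{-q\beta}$. Adding (A.4) completes the proof. ∎

## B Proof of the Lower Bound (Theorem 4.1)

Let $L'=\log(4/\delta)\le\frac32L$, and set
$$\rho=\sqrt{L'/T},\qquad\rho'=8L'/T,\qquad T_0=\lceil T/4\rceil.$$
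The assumptions imply $T\ge1600L$. Hence $\rho'\le\rho\le1/8$ and $T_0\le T/3$.

If $\mathcal Y=[0,1]$, choose any integer $D\ge2^{11}\sqrt L$. Let $\eta_0=2^{-11}\sqrt{\log(1/\alpha)/L}$, and let $\eta$ be the largest multiple of $1/D$ not exceeding $\eta_0$. Then $\eta_0/2\le\eta\le2^{-11}$.

Define the *schedule*
$$\pi_t=\begin{cases}(1-2\rho,\ \rho,\ \rho),&t\le T_0,\\(1-\rho-\rho',\ \rho,\ \rho'),&t>T_0.\end{cases}$$
For $m\in(\mathcal Y_D\cap[1/4,1/2])^T$, define the curves
$$x_t^m=(2m_t,\ m_t+\eta,\ m_t-\eta)\in\mathcal X.$$
Their profits at the three prices are $m_t$, $\frac34(m_t+\eta)\le m_t$ and $m_t-\eta$.

The seller $S_m$ follows the schedule until it first observes $y_t\ne x_t^m(j_t)$. From the next round on, it runs the algorithm of Lemma D.1 with failure probability $\delta/2$.

### B.1 Each Seller $S_m$ Is No-Regret

**Lemma B.1.** *For every $m$, the seller $S_m$ is $(r,\delta)$-no-regret at cost $0$.*

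*Proof.* Fix a market, and let $\tau$ be the last round in which the schedule is used. Classify each round $t\le\tau$ as follows:

- It is *matched* if $x_t=x_t^m$.
- It is *quiet* if $t>T_0$ and $x_t$ differs from $x_t^m$ only at price $3$.
- Otherwise it is *loud*.

A loud round triggers the switch with conditional probability at least $\rho$. A quiet round triggers it with probability $\rho'$. If there are more than $z$ loud rounds, the first $z$ all failed to trigger the switch, which has probability at most $e^{-\rho z}$. The same argument applies to quiet rounds. With probability at least $1-\delta/2$, the counts therefore satisfy
$$K_{\rm loud}\le\sqrt{TL'}+1,\qquad K_{\rm quiet}\le T/8+1.$$

We now bound the regret up to $\tau$. Replacing prices $2$ and $3$ gains at most $2\rho T=2\sqrt{TL'}$ in total. Replacing $1$ by $2$ gains at most $K_{\rm loud}$.

Consider replacing $1$ by $3$. A matched round contributes $-\eta\pi_t(1)\le-3\eta/4$. A quiet round contributes at most $\eta$, because $x_t(3)\le x_t(2)=m_t+\eta$. If $\tau\le T_0$, the total is at most $K_{\rm loud}$. Otherwise there are at least $T/4-K_{\rm loud}$ matched rounds, and the total is at most
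$$K_{\rm loud}+\eta(T/8+1)-\tfrac34\eta(T/4-K_{\rm loud})\le2K_{\rm loud}+1.$$

Calibrated regret is subadditive over time intervals. Adding Lemma D.1 for the remaining rounds shows that, with probability at least $1-\delta$,
$$\mathrm{Reg}(0)\le4\sqrt{TL'}+3+11\sqrt{T\log(58/\delta)}\le40\sqrt{TL}\le rT.\qquad∎$$

### B.2 Bounding the Power of Any Audit

*Proof of Theorem 4.1.* Let $\phi(y)=(1/8-|y-3/8|)_+$. Let $f$ be the distribution on $\frac1D\mathbb Z$ proportional to $\phi^2$, which is supported in $[1/4,1/2]$.

At least $D/16$ grid points have $\phi\ge1/16$, so $\sum_y\phi(y)^2\ge D/4096$. The difference $\phi(y)-\phi(y-2\eta)$ has magnitude at most $2\eta$ and is nonzero at no more than $3D/4$ points. Consequently,
$$1-\sum_y\sqrt{f(y)f(y-2\eta)}=\frac12\sum_y\Big(\sqrt{f(y)}-\sqrt{f(y-2\eta)}\Big)^2\le2^{13}\eta^2.\tag{B.1}$$

Draw $m_1,\dots,m_T$ independently from $f$, and compare two experiments.

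- Under $P_0$, the seller is $S_m$ and the curves are $x_t^m$. The seller never switches. Lemma B.1 and completeness give $P_0(\text{pass})\ge1-\alpha$.
- Under $P_1$, the seller follows the schedule regardless of what it observes. The curves are $x_t^m$ for $t\le T_0$ and $(2m_t,m_t+\eta,m_t+\eta)$ afterwards.

Under $P_1$, replacing price $1$ by price $3$ always gains at least
$$-\eta T_0+\tfrac34\eta(T-T_0)\ge\eta T/6.$$
Suppose that $\epsilon<\eta/6$. Soundness then gives $P_1(\text{pass})\le\alpha$. Splitting into passing and failing outcomes and applying Cauchy–Schwarz, the two laws of the log have affinity
$$\sum\sqrt{P_0P_1}\le2\sqrt\alpha\le\alpha^{1/4}.$$

On the other hand, both laws are products over rounds and contain the same $\pi_t$. They differ only in the demand observed at price $3$ after round $T_0$. By (B.1), their affinity is at least
$$(1-2^{13}\eta^2\rho')^T\ge\exp(-2^{17}\eta^2L')\ge\alpha^{1/16}.$$
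This is a contradiction. Hence $\epsilon\ge\eta/6\ge2^{-15}\sqrt{\log(1/\alpha)/L}$.

It remains to show $\epsilon\ge r/8$. Consider a seller that posts price $1$ for $\lfloor rT/2\rfloor$ rounds and then runs the algorithm of Lemma D.1. It is $(r,\delta)$-no-regret, since $11\sqrt{T\log(29/\delta)}\le rT/2$.

Let the demand be $(1,1,1)$ during those initial rounds and zero afterwards. The regret is always $\frac12\lfloor rT/2\rfloor\ge rT/8$. The seller passes with probability at least $1-\alpha>\alpha$, so soundness forces $\epsilon\ge r/8$. ∎

## C Analysis of the Audit for Logs with Forecasts

Write $\mathrm{Reg}^\sigma=\sum_t\Delta_t^\sigma(x_t)$. Then
$$\mathrm{Reg}^\sigma\le\mathrm{Reg}(c)=\sum_G\max_{\sigma'\in\Sigma_G}\mathrm{Reg}^{\sigma'}.$$
Algorithm 2 uses at most $k^{q+1}$ maps in total.

**Theorem C.1 (Guarantee of Algorithm 2).** *Fix a cost $c$. For every seller, forecaster and market, $\Pr[\mathrm{Reg}(c)>\mathrm{Gap}^{\mathrm F}(c)]\le\alpha$.*

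*If the seller is $(r,\delta)$-no-regret at cost $c$ and $\delta\le e^{-10\kappa}$, then it has a forecaster such that, in every market, with probability at least $1-\alpha$,*
$$\mathrm{Gap}^{\mathrm F}(c)\le\lceil k/q\rceil\big(rT+\sqrt{20T\kappa}+2\kappa\big).\tag{C.1}$$

*Proof.* The first claim follows from Lemma C.2 and a union bound over $(\sigma,\lambda)$.

For the second, let $\mathcal M$ be the finite set of deterministic markets, viewed as maps from histories to $\mathcal X$. Fixing its random seed shows that every market is a mixture $\xi\in\triangle(\mathcal M)$. For a deterministic forecaster $F$, let $v_F\in[0,1]^{\mathcal M}$ list the probabilities that (C.1) fails.

Given $\xi$, let $F$ output the conditional law of $x_t$ given the history, with arbitrary outputs on histories of probability zero. The log has the same law under $\xi$ as in the market that draws each $x_t$ afresh from this forecast. Lemma C.3 therefore gives $\langle\xi,v_F\rangle\le\alpha/2$.

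Let $K$ be the closed convex hull of all the $v_F$, which is compact. By the minimax theorem,
$$\min_{v\in K}\max_\xi\langle\xi,v\rangle=\max_\xi\min_{v\in K}\langle\xi,v\rangle\le\alpha/2.$$
Thus some finite mixture of deterministic forecasters has failure probability at most $\alpha$ in every market. ∎

*Proof of Theorem 5.1.* If $\iota>T$, then $\epsilon\ge1$ and the audit can always pass. Otherwise, take a $1/T$-net of $\mathcal C$ with at most $T+1$ points. Run Algorithm 2 at each point with error level $\alpha/(T+1)$, so that $\kappa=O(\iota)$. Pass if any output is at most $\epsilon T$. Soundness follows from a union bound.

Regret is $T$-Lipschitz in the cost. An $(r,\delta)$-no-regret seller is therefore $(r+1/T,\delta)$-no-regret at the nearest net point. Theorem C.1 at that point provides the forecaster. ∎

### C.1 Gap Is Pessimistic for Arbitrary Forecasts

**Lemma C.2.** *Fix $\sigma$ and $\lambda$. Each of the following fails with probability at most $e^{-\kappa}$:*
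$$\mathrm{Reg}^\sigma\le R_\lambda^\sigma+(\kappa-Z_\lambda^\sigma)/\lambda,\qquad\qquad Z_\lambda^\sigma\le2\lambda T+\kappa.$$

*Proof.* The objective in Step 1 is upper semicontinuous on a simplex and finite at $\nu_t$. A maximizer $\mu_t$ thus exists, and $\mu_t[j,y]>0$ whenever $\pi_t(j)\nu_t[j,y]>0$.

The directional derivative at $\mu_t$ toward the point mass on $x_t$ is nonpositive. Writing $e_t=\nu_t[j_t,y_t]/\mu_t[j_t,y_t]$, this says
$$\mathbb E_te_t\le1-\lambda\big(\Delta_t^\sigma(x_t)-\Delta_t^\sigma(\mu_t)\big)\le\exp\Big(-\lambda\big(\Delta_t^\sigma(x_t)-\Delta_t^\sigma(\mu_t)\big)\Big).$$
Iterating over $t$ gives
$$\mathbb E\exp\big(Z_\lambda^\sigma+\lambda(\mathrm{Reg}^\sigma-R_\lambda^\sigma)\big)\le1.$$
Markov's inequality proves the first bound. The second follows from the first, because $\mathrm{Reg}^\sigma-R_\lambda^\sigma\ge-2T$. ∎

### C.2 Gap Is Small for Correct Forecasts

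**Lemma C.3.** *Let the seller be $(r,\delta)$-no-regret at cost $c$, with $\delta\le e^{-10\kappa}$. Suppose that $\nu_t$ is a function of the history and that the market draws each $x_t$ afresh from $\nu_t$. Then (C.1) holds with probability at least $1-\alpha/2$.*

*Proof.* Let $Q$ be the law of the log. Fix $\sigma$ and drop it from $\mu$, $R$ and $Z$.

*Step 1: a family of shadow markets.* For $\lambda,\theta\in\Gamma$, consider the market that draws $x_t$ from
$$\mu'_t=(1-\theta)\mu_t^{\lambda/2}+\theta\mu_t^\lambda.$$
For the smallest $\lambda$, allow only $\theta=1$. Each $\mu'_t$ is a function of the history, so these are legal markets.

For one such market, let $P'$ be its law, and define the following functions of the log:
$$R'=\sum_t\Delta_t^\sigma(\mu'_t),\qquad Z'=\sum_t\log\frac{\nu_t[j_t,y_t]}{\mu'_t[j_t,y_t]}.$$
The seller's probabilities cancel in the likelihood ratio, so $Q=e^{Z'}P'$ on the support of $Q$.

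Under $P'$, the difference $R'-\mathrm{Reg}^\sigma$ is a sum of martingale differences, each lying in a predictable interval of length $2$. The Hoeffding–Azuma inequality and the seller's guarantee give
$$P'\big[R'>rT+\sqrt{20T\kappa}\big]\le e^{-10\kappa}+\delta\le2e^{-10\kappa}.$$
Changing measure,
$$Q\big[Z'\le9\kappa\ \text{ and }\ R'>rT+\sqrt{20T\kappa}\big]\le2e^{-\kappa}.\tag{C.2}$$

Taking $\theta=1$ also shows $\mathbb E_Qe^{-Z_\lambda}\le1$. By Markov's inequality and Lemma C.2, except with probability $2|\Gamma|e^{-\kappa}$,
$$-\kappa\le Z_\lambda\le2\lambda T+\kappa\qquad\text{for all }\lambda\in\Gamma.\tag{C.3}$$

*Step 2: choosing a shadow market.* We claim that under (C.3), some market in the family satisfies
$$Z'\le9\kappa\qquad\text{and}\qquad\mathrm{Gap}^\sigma\le R'+2\kappa.\tag{C.4}$$

If $Z_\lambda<\kappa$ for all $\lambda$, take $\lambda=\theta=1$. Then $\mathrm{Gap}^\sigma\le R_1+\kappa-Z_1\le R_1+2\kappa$.

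Otherwise, let $\lambda$ be the smallest value with $Z_\lambda\ge\kappa$. If $Z_\lambda\le5\kappa$, take $\theta=1$. Then $\mathrm{Gap}^\sigma\le R_\lambda$.

In the remaining case, $4\kappa<Z_\lambda-\kappa\le2\lambda T$. Since $\min\Gamma\le1/T$ and $\kappa\ge1$, this $\lambda$ is not the smallest element of $\Gamma$. Hence $-\kappa\le Z_{\lambda/2}<\kappa$.

Let $\theta$ be the largest element of $\Gamma$ with $\theta(Z_\lambda-\kappa)\le8\kappa$. It exists because $Z_\lambda-\kappa\le2T$. Either $\theta=1$ or $2\theta$ violates the inequality, and in both cases $\theta(Z_\lambda-\kappa)\ge4\kappa$. A minimum is at most any convex combination, so
$$\mathrm{Gap}^\sigma\le(1-\theta)\Big(R_{\lambda/2}+\frac{4\kappa}{\lambda}\Big)+\theta\Big(R_\lambda-\frac{Z_\lambda-\kappa}{\lambda}\Big)\le R'.$$
By concavity of the logarithm,
$$Z'\le(1-\theta)Z_{\lambda/2}+\theta Z_\lambda\le\kappa+\theta(Z_\lambda-\kappa)\le9\kappa.$$
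This proves (C.4).

*Step 3: union bound.* Exclude the event in (C.2) for each of the at most $|\Gamma|^2$ shadow markets, and exclude the failure of (C.3). Then (C.4) gives
$$\mathrm{Gap}^\sigma\le rT+\sqrt{20T\kappa}+2\kappa.$$
Over all $\sigma$, the excluded probability is at most $4k^{q+1}|\Gamma|^2e^{-\kappa}=\alpha/2$. Summing over groups proves (C.1). ∎

The proof of Theorem C.1 does not use monotonicity. It applies to any finite set $\mathcal X$ of demand vectors, and so covers general finite games with bandit feedback.

## D Auxiliary Lemmas

### D.1 Martingale Concentration

Let $\xi_1,\dots,\xi_T$ be martingale differences, and let $z>0$.

- **Hoeffding–Azuma.** If each $\xi_t$ lies in a predictable interval of length $B$, then $\Pr[\sum_t\xi_t\ge z]\le\exp(-2z^2/(TB^2))$.
- **Freedman (1975).** If $|\xi_t|\le B$ and the conditional variances sum to at most $W$, then $\Pr[\sum_t\xi_t\ge z]\le\exp(-z^2/(2W+2Bz/3))$.

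### D.2 A Standard No-Regret Seller

The next lemma combines the fixed-point method for swap regret (Blum and Mansour, 2007; Stoltz and Lugosi, 2007) with implicit exploration (Neu, 2015). We include a proof for our definition of regret.

**Lemma D.1.** *For three prices and cost $0$, there is a seller with the following guarantee. In any market and over any fixed number of rounds at most $T$, its calibrated regret is at most $11\sqrt{T\log(29/\delta)}$ with probability at least $1-\delta$.*

*Proof.* Let $u=\log(29/\delta)$. We may assume $u\le T$, since otherwise the claim is trivial. Set $\gamma=\sqrt{u/T}$ and
$$z_t(j)=1-p_jx_t(j),\qquad\hat z_t(j)=\frac{z_t(j)\mathbf 1\{j_t=j\}}{\pi_t(j)+\gamma}.$$

Write $\sigma\pi$ for the image of $\pi$ under $\sigma$. Run exponential weights with rate $\gamma$ over the 27 maps $\sigma$, using the losses $\langle\sigma\pi_t,\hat z_t\rangle$. Choose $\pi_t$ to satisfy $\pi_t=\mathbb E_\sigma[\sigma\pi_t]$ under the current weights. Such a $\pi_t$ exists because it is a stationary distribution of a stochastic matrix.

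By Jensen's inequality, $\mathbb E_\sigma\langle\sigma\pi_t,\hat z_t\rangle^2\le\langle\pi_t,\hat z_t^2\rangle\le\|\hat z_t\|_1$. The exponential-weights bound for nonnegative losses therefore gives, for every $\sigma$,
$$\sum_t\langle\pi_t-\sigma\pi_t,\hat z_t\rangle\le\frac{\log27}{\gamma}+\gamma\sum_t\|\hat z_t\|_1.$$
We also have the identity $\langle\pi_t,\hat z_t\rangle=z_t(j_t)-\gamma\|\hat z_t\|_1$.

For predictable $v_t\in[0,1]^3$, the inequality $s/(1+s)\le\log(1+s)$ implies
$$\mathbb E_t\exp(\gamma\langle v_t,\hat z_t\rangle)\le1+\gamma\langle v_t,z_t\rangle.$$
Hence $\sum_t\langle v_t,\hat z_t-z_t\rangle\le u/\gamma$ except with probability $e^{-u}$. Apply this to $v_t=\sigma\pi_t$ for each $\sigma$, and to $v_t=(1,1,1)$. Apply Hoeffding–Azuma to $\sum_t(\langle\pi_t,z_t\rangle-z_t(j_t))$.

Outside these 29 failure events, the regret is at most
$$\frac{2u}{\gamma}+2\gamma\Big(3T+\frac u\gamma\Big)+\sqrt{Tu/2}\le11\sqrt{Tu}.\qquad∎$$
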